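# SOME EXACT COMPARISONS OF $k$-FAILURE STRATEGIES FOR BANDIT PROBLEMS WITH INFINITELY MANY ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely many Bernoulli arms have parameters drawn independently from a common prior, and the $k$-failure strategy discards each arm at its $k$-th failure. We ask whether a larger $k$ can ever be better at a finite horizon. For every prior and horizon, the 1-failure strategy is optimal for all nondecreasing convex losses among the strategies that stay with a winner and otherwise use only failure counts. Under a $beta(a,b)$ prior, the number of failures is stochastically increasing in $k$ at all horizons if and only if $b\le1$. For every $b>1$, with suitable $a$ and horizon, even its mean fails to be monotone in $k$. However, raising $k$ can at most halve the mean, and the factor two is sharp over all priors. If $k\to\infty$ and $l/k$ tends to a finite non-integer $\rho>1$, the supremum over priors and horizons of the ratio of the $k$-failure mean to the $l$-failure mean tends to $\lceil\rho\rceil/\rho$.

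*Key words and phrases:* Bandit problems, $k$-failure strategy, finite horizon, beta prior, stochastic order, renewal sequence, subadditivity.

## 1. Introduction

Suppose that $n$ trials are to be allocated, one at a time, among infinitely many Bernoulli arms. The success probabilities of the arms are independent draws from a prior $F$, and the aim is to have few failures. The $k$-failure strategy keeps an arm until it has failed $k$ times and then takes a new one. It requires no knowledge of $F$ or $n$. For $k=1$ it is the infinite-arm version of the rule of Robbins (1952).

Berry *et al.* (1997) compared these strategies for the uniform prior. Lin and Shiau (2000) treated $beta(a,b)$ priors. They concluded that $k=1$ is asymptotically best when $b\le1$, and that no fixed $k$ has a vanishing failure rate when $b>1$. Their criterion is $k$ divided by the expected number of trials given to the first arm, which is not the expected failure proportion itself. Chen and Lin (2005) continued the asymptotic study for generalized beta priors. Later work, notably Bonald and Proutière (2013) and Chan and Hu (2018), turned to asymptotically optimal strategies, which count successes and are tuned to the prior. As far as we know, the $k$-failure strategies have not been compared exactly at a finite horizon.

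This article asks whether it can ever pay to tolerate more failures, and by how much. The answer has three parts. First, no $k$-failure strategy beats the 1-failure strategy in expectation, whatever the prior and the horizon. Second, the condition $b\le1$ is exactly the one under which all the $k$-failure strategies are stochastically ordered at all horizons. Third, among the values $k\ge2$ a larger value can be better, and for suitable priors it can save almost half of the expected failures, but never more.

Section 2 proves these claims and finds the limiting worst-case ratio between the $k$-failure and $l$-failure strategies when $l/k$ has a non-integer limit. Section 3 gives exact values for several beta priors.

## 2. Main results

Theorems 1 and 2 strengthen the conclusion of Theorem 1 of Lin and Shiau (2000) in two directions. The former applies to all priors and to a larger class of strategies, and the latter compares entire distributions. Theorem 3 shows that a larger $k$ can be better, and Theorems 4, 5 and 6 determine how much better.

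Write $p$ for the success probability of an arm and $q=1-p$. The $beta(a,b)$ prior has density $p^{a-1}q^{b-1}/\beta(a,b)$. We use the following terms.

- A *run* is a sequence of trials on one arm, continued up to and including its next failure.
- A *schedule* is a sequence of arms $\sigma=(\sigma_1,\sigma_2,\ldots)$, with repetitions allowed. It calls for a run on arm $\sigma_1$, then a run on arm $\sigma_2$, and so on.

The $k$-failure strategy is the schedule $\sigma_j=\lceil j/k\rceil$. Every strategy that stays with a winner and otherwise uses only failure counts is a schedule, or a mixture of schedules if it is randomized. It may recall old arms and may depend on $n$ and $F$.

Let $M_\sigma(n)$ be the number of failures in $n$ trials, and let $S_j$ be the trial of the $j$-th failure, with $S_0=0$. Thus $M_\sigma(n)\ge j$ if and only if $S_j\le n$. For the $k$-failure strategy write $M_k(n)$ and $U_k(n)=EM_k(n)$.

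The probabilities of the first $n$ outcomes are polynomials in the moments of $F$. By continuity we may therefore assume $0<p<1$ almost surely when proving a non-strict inequality for all priors.

Let $T_k$ be the number of trials that a new arm needs to fail $k$ times. Each trial given to an arm fails with conditional probability $q$. Summing over the arms gives

$$
\begin{aligned}
U_k(n)&=\sum_{j\ge0}E\big[q\min\{T_k,(n-S_{jk})^+\}\big],\\
n-U_k(n)&=\sum_{j\ge0}E\big[p\min\{T_k,(n-S_{jk})^+\}\big],
\end{aligned}\tag{2.1}
$$

where $(q,T_k)$ is independent of $S_{jk}$.

We also need a classical fact due to Kaluza (1928). Let $u_t$ be the probability that trial $t$ fails under the 1-failure strategy, with $u_0=1$. Then

$$u_0\ge u_1\ge u_2\ge\cdots.\tag{2.2}$$

To see this, put $c_t=Ep^t$ and $\delta_t=u_{t-1}-u_t$. Conditioning on the last failure gives

$$\sum_{s=0}^tu_sc_{t-s}=1.\tag{2.3}$$

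Hence $c_t=\sum_{s=1}^t\delta_sc_{t-s}$ for $t\ge1$. It follows that $\delta_1=c_1$ and

$$c_t\delta_{t+1}=\sum_{s=1}^t\delta_s(c_{t+1}c_{t-s}-c_tc_{t+1-s}),\qquad t\ge1.$$

By the Cauchy–Schwarz inequality $c_{t+1}/c_t$ is nondecreasing, so induction gives $\delta_t\ge0$.

**THEOREM 1.** *For every prior $F$, schedule $\sigma$, horizon $n$ and nondecreasing convex function $f$,*

$$Ef(M_1(n))\le Ef(M_\sigma(n)).$$

*Moreover, $U_k(n)-U_1(n)\ge\operatorname{Cov}(p,p^{n-1})$ for $k\ge2$. Thus $k=1$ is the unique minimizer of $U_k(n)$ when $F$ is nondegenerate and $n\ge2$.*

PROOF. Let $u_t(q)$ be the probability that trial $t\ge1$ fails under the 1-failure strategy, given that the first arm has failure probability $q$. Then $u_t(q)=\sum_{s=1}^tqp^{s-1}u_{t-s}$, so

$$p^{-t}\{u_t(q)-u_t\}=\sum_{s=1}^tqp^{s-1-t}(u_{t-s}-u_t)-u_t .$$

By (2.2) the right side is nondecreasing in $q$. Hence there is a $q_0\in[0,1]$ such that $u_t(q)-u_t$ is nonpositive for $q<q_0$ and nonnegative for $q>q_0$. Also $Eu_t(q)=u_t$. Therefore every nondecreasing function $g$ on $[0,1]$ satisfies

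$$E[g(q)\{u_t(q)-u_t\}]=E[\{g(q)-g(q_0)\}\{u_t(q)-u_t\}]\ge0.\tag{2.4}$$

On $\{0,\ldots,n\}$, the function $f$ is a constant plus a nonnegative combination of the functions $(x-r)^+$, $r=0,1,\ldots$. So it suffices to consider

$$E(M_\sigma(n)-r)^+=\sum_{i>r}P(S_i\le n).\tag{2.5}$$

Let $\sigma^{(j)}$ follow $\sigma$ for $j$ runs and take a new arm for every later run. Then $\sigma^{(1)}$ is the 1-failure strategy, and $\sigma^{(n)}$ agrees with $\sigma$ for $n$ trials. We show that passing from $\sigma^{(j)}$ to $\sigma^{(j+1)}$ cannot decrease (2.5). The terms with $i\le j$ are unchanged, so only those with $i>h=\max(r,j)$ matter.

Under $\sigma^{(j+1)}$, let $R_i$ be the length of run $i$, and let $q$ be the failure probability of arm $\sigma_{j+1}$. Put

$$W=S_j+\sum_{i=j+2}^{h+1}R_i,\qquad g_t(q)=P(W\le n-t\mid q).$$

Given $q$, the variables $S_i-W$, $i>h$, are independent of $W$. They are the failure times of a 1-failure strategy whose first arm has failure probability $q$. Hence

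$$\sum_{i>h}P(S_i\le n)=\sum_{t=1}^nE[g_t(q)u_t(q)].$$

Under $\sigma^{(j)}$, run $j+1$ is made on a new arm, and the same formula holds with $u_t$ in place of $u_t(q)$.

Given $q$, the variable $W$ is the sum of a fixed number, possibly zero, of geometric variables with parameter $q$ and an independent variable whose law does not involve $q$. So $g_t$ is nondecreasing. By (2.4), the change in (2.5) is a sum of $n$ nonnegative terms.

For the $k$-failure strategy with $k\ge2$, the term with $r=0$, $j=1$ and $t=1$ is $E[(1-p^{n-1})(q-Eq)]=\operatorname{Cov}(p,p^{n-1})$. This proves the second claim. ∎

The supply of new arms is essential here. With two arms and $n=3$, the expected number of failures of the schedule $(1,1,2,2,\ldots)$ minus that of Robbins's rule $(1,2,1,2,\ldots)$ is $\operatorname{Cov}(q,3q-2q^2)$. This is negative for every nondegenerate prior with $q>3/4$ almost surely.

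Theorem 1 needs no restriction on $b$. The next theorem shows what the restriction $b\le1$ does provide. Part (i) rests on the diversification inequality for infinite-mean variables of Chen, Hu, Shneer and Zou (2025, Theorem 1). We repeat their short argument at (2.6).

**THEOREM 2.** *Let $k<l$.*

(i) *If $q/p$ has a nonincreasing density on $(0,\infty)$, in particular if $F$ is $beta(a,b)$ with $b\le1$, then*

$$P(M_k(n)\ge j)\le P(M_l(n)\ge j)\quad\text{for all }n\text{ and }j.$$

(ii) *If $F$ is $beta(a,b)$ with $b>1$, this inequality fails for $j=k+1$ and all large $n$.*

PROOF. (i) Under $beta(a,b)$ the density of $q/p$ is $y^{b-1}(1+y)^{-a-b}/\beta(a,b)$, which is nonincreasing when $b\le1$.

Put $X_i=p_i/q_i$ for arm $i$. The number of successes in a run on this arm is mixed Poisson, with mean $X_i$ times a standard exponential variable. Suppose that arm $i$ supplies $m_i$ of the first $j$ runs. Then $S_j-j$ is mixed Poisson with mean

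$$\Lambda=\sum_i\gamma_iX_i,$$

where the $\gamma_i$ are standard gamma variables of shapes $m_i$, independent of each other and of the $X_i$. Shape zero means $\gamma_i=0$.

For the $k$-failure strategy, the $d$ largest $m_i$ add up to $\min(dk,j)$. So its vector $(m_i)$ is majorized by that of the $l$-failure strategy. By Muirhead's lemma (Marshall *et al.* (2011), Section 5.D), the former is obtained from the latter, up to order, by finitely many transfers $(r+1,s)\to(r,s+1)$ with $r>s\ge0$. It suffices to prove that each transfer makes $\Lambda$, and hence $S_j$, stochastically larger.

The two affected terms of $\Lambda$ add up to $\gamma\{\theta X+(1-\theta)X'\}$. Here the four variables are independent and $\gamma$ has shape $r+s+1$. Before the transfer $\theta=\theta_1$ is $beta(r+1,s)$, with $\theta_1=1$ if $s=0$. After it $\theta=\theta_2$ is $beta(r,s+1)$.

Fix $x>0$, and for $\theta\in[0,1]$ let $Q(\theta)=P(\theta X+(1-\theta)X'>x)$. Let $K$ be the distribution function of $1/X$. Conditioning on the smaller of $X$ and $X'$ gives

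$$Q(\theta)=P(X>x)^2+E\left[K\Big(\frac{\theta}{x-X+\theta X}\Big)+K\Big(\frac{1-\theta}{x-X+(1-\theta)X}\Big);\,X<x\right].\tag{2.6}$$

The function $K$ is continuous, nondecreasing and concave, and both of its arguments are concave in $\theta$. So $Q$ is continuous, concave and symmetric about $1/2$.

Realize $\theta_2$ and $\theta_1$ as the $r$-th and $(r+1)$-th order statistics of $r+s$ uniform variables, the latter being 1 if $s=0$. Then $P(\theta_2\le\theta<\theta_1)=\binom{r+s}{r}\theta^r(1-\theta)^s$, and therefore

$$EQ(\theta_2)-EQ(\theta_1)=\binom{r+s}{r}\int_0^{1/2}Q'(\theta)\{\theta^s(1-\theta)^r-\theta^r(1-\theta)^s\}\,d\theta\ge0 .$$

Multiplying by $\gamma$ and adding the other, independent, terms of $\Lambda$ preserve this stochastic order.

(ii) Put $e_i=\Gamma(b+i)/\{i!\,\beta(a,b)\}$. As $n\to\infty$,

$$P(T_k>n)=\sum_{i<k}\binom ni\frac{\beta(a+n-i,b+i)}{\beta(a,b)}\sim n^{-b}(e_0+\cdots+e_{k-1}).$$

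Hence $n^bP(M_l(n)\le k)=n^bP(T_{k+1}>n)\to e_0+\cdots+e_k$.

Under the $k$-failure strategy, $S_{k+1}$ is the sum of independent copies of $T_k$ and $T_1$. So for $0<\eta<1$,

$$P(M_k(n)\le k)\le P(T_k>(1-\eta)n)+P(T_1>(1-\eta)n)+P(T_k>\eta n)P(T_1>\eta n).$$

It follows that $\limsup n^bP(M_k(n)\le k)\le e_0+\cdots+e_{k-1}+e_0$. Since $e_{i+1}/e_i=(b+i)/(i+1)>1$, we have $e_k>e_0$, and the claim follows. ∎

For $b\le1$, then, $U_k(n)$ is nondecreasing in $k$ at every horizon. In view of Theorem 1 one might expect this for all priors, but it is false.

**THEOREM 3.** (i) *For every $b>1$ there are $a>0$, $n$ and $k<l$ such that $U_l(n)<U_k(n)$ under $beta(a,b)$.*

(ii) *If $k<l$ and $k$ does not divide $l$, then $U_l(l+1)<U_k(l+1)$ under $beta(1,b)$ for all sufficiently large $b$.*

PROOF. (i) Let $a\to0$ with $k$ and $n$ fixed. Then $S_{jk}\to jk$ in probability. The prior weighted by $p/Ep$ is $beta(a+1,b)$, which tends to $beta(1,b)$. Writing $E^*$ for expectation under $beta(1,b)$, we obtain from (2.1)

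$$\frac{n-U_k(n)}{Ep}\to L_k(n)=\sum_{j\ge0}E^*\min\{T_k,(n-jk)^+\}.$$

It suffices to find $n$ and $k<l$ with $L_l(n)>L_k(n)$.

Under $beta(1,b)$, the probability that $1/q>x$ is $\min(1,x^{-b})$, and $T_k/k\to1/q$ as $k\to\infty$. Hence, if also $n/k\to t>0$, then $L_k(n)/n\to L(t)/t$, where

$$L(t)=\sum_{j\ge0}\int_0^{(t-j)^+}\min(1,x^{-b})\,dx .$$

As the integer $m$ tends to infinity, $L(m)/m\to b/(b-1)$. The left derivative of $L$ at $m$ is

$$\sum_{i=1}^mi^{-b}<\sum_{i=1}^\infty i^{-b}<1+\int_1^\infty x^{-b}dx=\frac b{b-1}.$$

So for large $m$ the left derivative of $L(t)/t$ at $m$ is negative. Fix such an $m$ and a $t\in(0,m)$ with $L(t)/t>L(m)/m$. Then $k=\lfloor n/m\rfloor$ and $l=\lfloor n/t\rfloor$ have the required property for large $n$.

(ii) Arm $j$ receives $(n-S_{(j-1)k})^+-(n-S_{jk})^+$ trials. These numbers add up to $n$, and $q_j$ is independent of $S_{(j-1)k}$. Therefore

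$$U_k(n)=nEq-\sum_{j\ge1}\operatorname{Cov}\big(q_j,(n-S_{jk})^+\big).\tag{2.7}$$

Only the terms with $jk<n$ can be nonzero. For these, the conditional mean of $(n-S_{jk})^+$ given $p_1,\ldots,p_j$ is a polynomial of the form

$$n-jk-k(p_1+\cdots+p_j)+\text{terms of degree at least two}.$$

Under $beta(1,b)$ with $b\to\infty$, we have $Ep^r=O(b^{-r})$ and $\operatorname{Var}p=b^{-2}+O(b^{-3})$. So each of these covariances is $kb^{-2}+O(b^{-3})$. Applying this to both strategies gives

$$U_k(l+1)-U_l(l+1)=(l-k\lfloor l/k\rfloor)\,b^{-2}+O(b^{-3}),$$

which is positive for large $b$. ∎

To bound the possible gain we use two properties that hold for all priors. The first says that monotonicity in $k$ returns when the horizon is uniformly distributed on $\{1,\ldots,n\}$. The second says that restarting the strategy at a fixed trial never reduces the expected number of failures. For $k=1$ the second follows from (2.2); see also Meir *et al.* (2026), who study restarts of this renewal process. For $k\ge2$ the failure probability need not decrease from one trial to the next, so a different argument is needed.

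**THEOREM 4.** *For every prior $F$:*

(i) $\sum_{t=1}^nU_k(t)$ *is nondecreasing in $k$ for each $n$;*

(ii) $U_k(m+n)\le U_k(m)+U_k(n)$ *for all $k$, $m$ and $n$.*

PROOF. Under the $k$-failure strategy and for $t\ge0$, let $w_k(t)$ be the probability that trial $t+1$ fails, and let $v_k(t)$ be the probability that it is made on a new arm. Put $G_k(t,q)=P(T_k>t\mid q)$ for $t\ge0$ and $G_k(t,q)=0$ for $t<0$. Conditioning on the trial at which the current arm was started gives

$$w_k(t)=\sum_{r\ge0}v_k(r)E[qG_k(t-r,q)],\qquad 1=\sum_{r\ge0}v_k(r)EG_k(t-r,q).$$

Let $q'=1-p'$ be an independent copy of $q$. Cross-multiplying these identities gives, for $s,t\ge0$,

$$w_l(s)-w_k(t)=\sum_{r,r'\ge0}v_l(r)v_k(r')\,E[(q-q')G_l(s-r,q)G_k(t-r',q')].\tag{2.8}$$

(i) A hat will denote a generating function in $z$. Put $\phi=qz/(1-pz)$ and $\phi'=q'z/(1-p'z)$. Then

$$\hat G_k(q)=\frac{1-\phi^k}{1-z}=\frac{1+\phi+\cdots+\phi^{k-1}}{1-pz}.$$

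Take $l=k+1$ in (2.8), multiply by $z^{s+t}/(1-z)$, and sum over $s$ and $t$. After symmetrizing in $q$ and $q'$ we obtain

$$\frac{\hat w_{k+1}-\hat w_k}{(1-z)^2}=\frac{\hat v_{k+1}\hat v_k}{2}\sum_{i=0}^{k-1}E\left[\frac{(\phi\phi')^i}{(1-pz)(1-p'z)}\cdot\frac{(q-q')\{\phi^{k-i}-(\phi')^{k-i}\}}{1-z}\right].$$

The coefficient of $z^t$ in the last factor is

$$(q-q')\{P(T_{k-i}\le t\mid q)-P(T_{k-i}\le t\mid q')\}\ge0 .$$

All other factors on the right also have nonnegative coefficients. The coefficient of $z^{n-1}$ on the left is $\sum_{t=1}^n\{U_{k+1}(t)-U_k(t)\}$, which proves (i).

(ii) Put $\kappa(s,t)=E[(q-q')G_k(s,q)G_k(t,q')]$. This function is antisymmetric, and it vanishes if either argument is negative. For $s,t\ge0$,

$$\kappa(s,t)=P(T_k>s)P(T_k>t)\{E(q\mid T_k>s)-E(q\mid T_k>t)\}.$$

By the Cauchy–Schwarz inequality,

$$E(q\mid T_k=t)=1-\frac{E(q^kp^{t-k+1})}{E(q^kp^{t-k})}$$

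is nonincreasing in $t\ge k$. Hence $E(q\mid T_k>t)$ is nonincreasing, and $\kappa(s,t)\ge0$ for $0\le s\le t$.

Now use (2.8) with $l=k$, and write $D=m+n-1-r-r'$. Then

$$
\begin{aligned}
U_k(m)+U_k(n)-U_k(m+n)&=\sum_{s=0}^{m-1}\{w_k(s)-w_k(m+n-1-s)\}\\
&=\sum_{r,r'\ge0}v_k(r)v_k(r')\sum_{i=0}^{m-1-r}\kappa(i,D-i).
\end{aligned}
$$

The sequence $\kappa(i,D-i)$, $i\ge0$, is nonnegative for $i\le D/2$, nonpositive afterwards, and zero for $i>D$. Its total is zero by antisymmetry. So all of its initial partial sums are nonnegative, which proves (ii). ∎

**THEOREM 5.** *For every prior $F$, every horizon $n$ and all $k<l$,*

$$U_k(n)\le\frac{2n}{n+1}\,U_l(n).$$

PROOF. Use Theorem 4(ii), then Theorem 4(i), and finally $U_l(t)\le U_l(n)$ for $t\le n$:

$$(n+1)U_k(n)\le\sum_{t=0}^n\{U_k(t)+U_k(n-t)\}=2\sum_{t=1}^nU_k(t)\le2\sum_{t=1}^nU_l(t)\le2nU_l(n).\qquad∎$$

The factor two cannot be improved. To state a more precise result, let

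$$C(k,l)=\sup_{F,\,n}\frac{U_k(n)}{U_l(n)},$$

where $n\ge1$ and $F$ ranges over all priors with $Eq>0$.

**THEOREM 6.** *If $k\to\infty$ and $l/k\to\rho$, where $\rho\in(1,\infty)$ is not an integer, then*

$$C(k,l)\to\frac{\lceil\rho\rceil}{\rho}.$$

*Consequently $\sup_{k<l}C(k,l)=2$.*

PROOF. *Upper bound.* Fix a prior with $0<p<1$ almost surely. Put $Y_j=1/q_1+\cdots+1/q_j$, with $Y_0=0$, and let $q$ be independent of these variables. Define

$$H(t)=\sum_{j\ge0}E\min\{1,q(t-Y_j)^+\}.$$

The sum is finite because $Y_j\ge j$, and $H$ is nondecreasing. By (2.1), the law of large numbers and bounded convergence,

$$U_k(n)/k\to H(t)\quad\text{as }k\to\infty\text{ and }n/k\to t.\tag{2.9}$$

So $H$ is subadditive by Theorem 4(ii). In particular,

$$H(xt)\le\lceil x\rceil H(t)\quad\text{for }x,t>0.\tag{2.10}$$

We now bound $U_k$ and $U_l$ in terms of $H$, uniformly in $F$ and $n$.

For $\theta\ge0$, a run length $R$ satisfies $E(e^{-\theta R}\mid q)=q/(e^\theta-p)\le(1+\theta/q)^{-1}$. Under the $k$-failure strategy it follows that $E(e^{-\theta S_{jk}}\mid q_1,\ldots,q_j)\le(1+\theta Y_j)^{-k}$. For $j\ge1$ and $0<\lambda\le1$, Markov's inequality with $\theta Y_j=1/\lambda-1$ gives the Chernoff bound (compare Janson (2018))

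$$P(S_{jk}\le\lambda kY_j\mid q_1,\ldots,q_j)\le(\lambda e^{1-\lambda})^k.$$

Let $Z_k$ be an independent variable on $(0,1]$ with distribution function $(\lambda e^{1-\lambda})^k$. Given the arms' parameters, $S_{jk}$ is stochastically larger than $kY_jZ_k$. Also $E(q\min\{T_k,s\}\mid q)\le\min(k,qs)$ for $s\ge0$. So (2.1) gives

$$U_k(n)\le k\sum_{j\ge0}E\min\Big\{1,q\Big(\frac nk-Z_kY_j\Big)^+\Big\}\le k\,EH\Big(\frac n{kZ_k}\Big).\tag{2.11}$$

The last step uses $(t-zy)^+\le(t/z-y)^+$ for $0<z\le1$.

For the $l$-failure strategy, $qT_l/l$ has conditional mean 1 and conditional variance at most $1/l$. Since $q\min\{T_l,s\}\ge\min(1,qT_l/l)\min(l,qs)$, we have

$$E(q\min\{T_l,s\}\mid q)\ge(1-l^{-1/2})\min(l,qs).$$

Given the arms' parameters, $S_{jl}$ has mean $lY_j$ and variance at most $lY_j^2$. Fix $\eta>0$ with $(1+\eta)\rho<\lceil\rho\rceil$. By Chebyshev's inequality, $S_{jl}\le(1+\eta)lY_j$ with conditional probability at least $1-1/(\eta^2l)$. Put $A_l=(1-l^{-1/2})\{1-1/(\eta^2l)\}$, which is positive for large $l$. Then (2.1) gives

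$$U_l(n)\ge A_l\,l\sum_{j\ge0}E\min\Big\{1,q\Big(\frac nl-(1+\eta)Y_j\Big)^+\Big\}\ge A_l\,l\,H\Big(\frac n{(1+\eta)l}\Big).\tag{2.12}$$

Combining (2.10), (2.11) and (2.12), we get a bound free of $F$ and $n$:

$$C(k,l)\le\frac{k}{A_l\,l}\,E\left\lceil\frac{(1+\eta)l}{kZ_k}\right\rceil .$$

Now $Z_k\to1$ in probability, and $EZ_k^{-2}\le EZ_3^{-2}<\infty$ for $k\ge3$. So the expectation tends to $\lceil\rho\rceil$, and $\limsup C(k,l)\le\lceil\rho\rceil/\rho$.

*Lower bound.* Fix $k$ and $x>0$, and let $\varepsilon\to0$. Let an arm be *good*, with $q=\varepsilon^2$, with probability $\varepsilon$. Otherwise let $q=1$. Take $n=\lfloor x/\varepsilon^2\rfloor$ and $n'=n-\lceil\varepsilon^{-3/2}\rceil$.

Read the outcomes on good arms from a single Bernoulli sequence, independent of the types of the arms. Let $B(t)$ be the number of failures among its first $t$ terms. Let $I(t)$ be the index of the $(1+\lfloor B(t)/k\rfloor)$-th good arm. Then

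$$EI(t)=\varepsilon^{-1}E(1+\lfloor B(t)/k\rfloor),\qquad EI(n)^2=O(\varepsilon^{-2}).$$

No arm beyond $I(n)$ is used in $n$ trials, so $M_k(n)\le kI(n)$.

The arms before $I(n')$ need at most $n'+kI(n')$ trials in all. So $M_k(n)\ge k\{I(n')-1\}$ unless $kI(n')>\varepsilon^{-3/2}$. This exceptional event contributes at most $k^2\varepsilon^{3/2}EI(n')^2=O(\varepsilon^{-1/2})$ to the mean of $kI(n')$.

Both $B(n)$ and $B(n')$ have bounded second moments and converge in law to a Poisson variable $\Pi_x$ of mean $x$. Hence $\varepsilon U_k(n)\to k(1+E\lfloor\Pi_x/k\rfloor)$. The same holds for $l$, and so

$$C(k,l)\ge\frac{k(1+E\lfloor\Pi_x/k\rfloor)}{l(1+E\lfloor\Pi_x/l\rfloor)}\quad\text{for every }x>0.\tag{2.13}$$

Take $x=\tau k$ with $\lfloor\rho\rfloor<\tau<\rho$. Then $\Pi_x/k\to\tau$ and $\Pi_x/l\to\tau/\rho<1$ in mean square. So the right side of (2.13) tends to $\lceil\rho\rceil/\rho$.

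The last claim follows by letting $\rho\downarrow1$ and using Theorem 5. ∎

One case is not settled here. By Theorems 1 and 3, for $k<l$ we have $C(k,l)=1$ if $k=1$, and $C(k,l)>1$ if $k$ does not divide $l$. We do not know whether $C(k,mk)=1$ for integers $k,m\ge2$. A limiting form is true: for a fixed prior on $(0,1)$ and fixed $m$, (2.9) and (2.10) give $\lim U_k(n)/U_{mk}(n)\le1$ as $k\to\infty$ and $n/k\to t\in(0,\infty)$.

## 3. Numerical illustrations

The reversal in Theorem 3 already occurs in four trials. From (2.7),

$$
\begin{aligned}
U_2(4)&=4Eq-4\operatorname{Cov}(q,q^2)+2\operatorname{Cov}(q,q^3),\\
U_3(4)&=4Eq-\operatorname{Cov}(q,q^3),
\end{aligned}
$$

and $U_k(4)=4Eq$ for $k\ge4$. Under $beta(a,b)$,

$$\operatorname{Cov}(q,q^r)=\frac{ra\,Eq^r}{(a+b)(a+b+r)}.$$

It follows that $U_3(4)<U_2(4)$ if and only if $b>8a+6$. Table 1 gives these values, together with $U_1(4)$ computed from (2.3).

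Table 1. Expected numbers of failures in four trials, rounded to four decimals.

| Prior | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $beta(1/2,1/2)$ | 1.4609 | 1.7344 | 1.8828 | 2.0000 |
| $beta(1,1)$ | 1.6403 | 1.8167 | 1.9250 | 2.0000 |
| $beta(2,1)$ | 1.0883 | 1.2222 | 1.3000 | 1.3333 |
| $beta(2,2)$ | 1.7846 | 1.8857 | 1.9571 | 2.0000 |
| $beta(1,3)$ | 2.8478 | 2.9071 | 2.9464 | 3.0000 |
| $beta(1,20)$ | 3.8028 | 3.8048 | 3.8043 | 3.8095 |

The entry for $k=1$ is the smallest in every row, in agreement with Theorem 1. The first three rows are increasing, in agreement with Theorem 2. In the last row the 3-failure strategy beats the 2-failure strategy by a small margin. The large gains of Theorem 6 come from large $k$ and from priors with a few excellent arms among many useless ones.

Finally, the exact failure rate can differ noticeably from the ratio $k/E\min(T_k,n)$. For $beta(1/2,1/2)$ we have $\sum_tc_tz^t=(1-z)^{-1/2}$, so (2.3) gives $u_t=c_t$ and

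$$U_1(n)=(2n+1)\binom{2n}{n}4^{-n}-1 .$$

At $n=1000$ the expected failure rate is 0.0347. Table 2 of Lin and Shiau (2000) reports an estimated rate of 0.028 and a simulated rate of 0.036, so the exact formula accounts for most of the gap between those two entries.
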